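# Universality and Depth Separation of Causal Transformers on Sequences of All Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions causal softmax transformers approximate uniformly over token sequences of all lengths, and whether a bounded number of layers suffices. We represent a sequence by a hierarchy of measures over its prefixes and compare hierarchies by nested optimal transport. Transformers of depth $L$ approximate exactly the functions that are uniformly continuous at level $L$. All levels together are equivalent to one explicit pseudometric with a compact completion. This gives a universal approximation theorem, with its converse, that needs neither a positional encoding nor any regularity of the input. We then prove that the hierarchy never collapses. For every $L$, there is a $[0,1]$-valued transformer of depth $L+1$ on binary strings that no transformer of depth $L$ approximates better than a constant does. This holds for arbitrary width, real weights and infinite precision, also with rotary or sinusoidal encodings. Even a linearly weighted average of the input bits requires unbounded depth as the error tends to zero.

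## 1 Introduction

Decoder-only transformers apply one set of weights to prompts of every length. Classical universality theorems, in contrast, fix the length before choosing the network (Yun et al., 2020). Once a single network has to serve all lengths, two questions arise. Which functions can be approximated? And can width and precision substitute for depth?

Without a causal mask, the answers are known. The output is a continuous function of the query token and the distribution of tokens, all such functions can be approximated (Furuya et al., 2025), and one wide averaging layer is enough. With a mask, order matters. Furuya et al. (2025) prove masked universality by supplying a normalized time coordinate and assuming that the context is Lipschitz in time. Text does not satisfy this uniformly, since two distinct adjacent tokens force a Lipschitz constant of the order of the length. Their sequel treats length as the resolution at which a path is sampled (Furuya et al., 2026). For arbitrary sequences, transformers are known to be insensitive to changes in a few tokens (Hahn, 2020; Pasten et al., 2025). This necessary condition is far from sufficient.

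Existing depth lower bounds carry other restrictions. They concern one layer (Kozachinskiy, 2024), rely on a conjecture (Sanford et al., 2024), or limit the numerical precision (Chen et al., 2024; Yang et al., 2025). They leave open whether every fixed real-valued transformer can be approximated, at all lengths, by a wider one with, say, three layers.

We answer both questions using an idea from graph learning. Rauchwerger, Jegelka and Levie (2025) map attributed graphs of all sizes into a compact hierarchy of measures, on which message passing networks are continuous and separate points. Causal attention is message passing from earlier positions to later ones, so the same construction applies. Our main work is to determine what this hierarchy knows about a sequence. All its levels together recover the arrangement of tokens along the sequence, and no finite level does.

**Contributions.** To our knowledge, these are the first characterization of length-uniform approximation by causal softmax transformers on arbitrary sequences, and the first separation of all consecutive depths without a restriction on width or precision.

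- We give an explicit pseudometric $D$ such that a function is a uniform limit of transformers if and only if it is uniformly continuous for $D$ (Theorem 3). For text with a start marker, these are the functions that can be estimated from the last token and a random subsequence of bounded length (Corollary 1).
- We exhibit a simple approximable function for which no finite depth suffices (Theorem 4), and show that each additional layer strictly increases expressivity (Theorem 5). The main tool is a lemma on tiling intervals by dilated tiles.

## 2 Background

**Basic Notation.** Tokens lie in a compact subset $\mathcal X$ of a Euclidean space, for example a finite vocabulary. The set of finite nonempty sequences is $\mathcal X^+$. For $w=(w_1,\dots,w_n)$ we write $|w|=n$ and $w_{\le j}=(w_1,\dots,w_j)$.

**Optimal Transport.** For a compact metric space $(\mathcal K,d)$, let $\mathscr P(\mathcal K)$ be its Borel probability measures with the weak$^*$ topology. This space is compact and is metrized by the 1-Wasserstein distance $\mathbf{OT}_d$.

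**Causal Transformers.** A *transformer of depth $L$* sets $h_i^0=\varphi_0(w_i)$ and, for $1\le\ell\le L$,

$$
h_i^\ell=\varphi_\ell\Bigg(h_i^{\ell-1}+\sum_{(Q,K,V)}\frac{\sum_{j\le i}e^{\langle Qh_i^{\ell-1},Kh_j^{\ell-1}\rangle}\,Vh_j^{\ell-1}}{\sum_{j\le i}e^{\langle Qh_i^{\ell-1},Kh_j^{\ell-1}\rangle}}\Bigg).
$$

The outer sum runs over the heads of layer $\ell$, and the $\varphi_\ell$ are ReLU multilayer perceptrons (MLPs). The output is $h_n^L\in\mathbb R$. Widths and real weights are arbitrary, but do not depend on $n$. Outputs at earlier positions are outputs on prefixes, so it suffices to study the last position.

**Averaging Networks.** Our lower bounds hold for a larger class. An *averaging network of depth $L$* sets $h_i^0=\varphi_0(w_i)$ and

$$
h_i^\ell=\varphi_\ell\Big(h_i^{\ell-1},\ \frac1i\sum_{j\le i}\kappa_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big),
$$

where $\varphi_\ell,\kappa_\ell$ are arbitrary continuous maps between Euclidean spaces.

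Every transformer is of this form. Indeed, let $\kappa_\ell$ list the summands of all numerators and denominators. The features are bounded independently of $w$, so the averaged denominators are bounded away from zero and the division is continuous. The class also allows gated MLPs and layer normalization with a positive stabilizing constant.

**Positional Encodings.** A *positional encoding* is a bounded sequence of vectors $(p_j)_{j\ge1}$, and a network using it reads the tokens $(w_j,p_j)$. We call it *equidistributed* if $\frac1n\sum_{j\le n}\delta_{p_j}$ converges. By Weyl's theorem, $p_j=(e^{\mathrm i\omega_1j},\dots,e^{\mathrm i\omega_dj})$ is equidistributed for any frequencies. It remains so after appending convergent coordinates, such as $1/j$ or the indicator of $j=1$. This covers sinusoidal encodings. It also covers rotary encodings, since an averaging network can carry $p_j$ in its features and use it in $\kappa_\ell$.

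## 3 Sequence Metrics through Iterated Prefix Measures

We first adapt iterated degree measures (Grebík and Rocha, 2022; Rauchwerger et al., 2025) to the causal mask. Let $\mathcal H^0=\mathcal X$ with the Euclidean metric $d_0$, and let

$$
\mathcal H^{L+1}=\mathcal H^L\times\mathscr P(\mathcal H^L),\qquad d_{L+1}=d_L+\mathbf{OT}_{d_L}.
$$

All these spaces are compact.

**Definition 1 (Iterated Prefix Measures).** For $w$ of length $n$, set $\gamma_0(w)=w_n$ and

$$
M_{L+1}(w)=\frac1n\sum_{j\le n}\delta_{\gamma_L(w_{\le j})},\qquad \gamma_{L+1}(w)=\big(\gamma_L(w),M_{L+1}(w)\big).
$$

We call $S_L(w)=(M_1(w),\dots,M_L(w))$ the *state of order $L$*, so that $\gamma_L(w)=(w_n,S_L(w))$. The *prefix mover's distance* is $d_L(w,w'):=d_L(\gamma_L(w),\gamma_L(w'))$.

Thus $M_1$ is the token histogram, and $M_2$ is the joint law of a token and the histogram up to that token. Neither is given any positions.

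**The Layout Distance.** The *layout* $\mu_w$ is the law of $(t,w_{\lceil tn\rceil})$ for $t$ uniform in $(0,1]$. Let $\operatorname{Var}(w)$ be the total variance of the token under $\mu_w$.

**Definition 2 (Layout Distance).** For sequences $w,w'$ of lengths $n,n'$, set

$$
D(w,w')=\|w_n-w'_{n'}\|+\mathbf{OT}(\mu_w,\mu_{w'})+\Big|\frac{\operatorname{Var}(w)}{n}-\frac{\operatorname{Var}(w')}{n'}\Big|,
$$

with the Euclidean ground metric on $[0,1]\times\mathcal X$.

The last term records the length of a short nonconstant sequence and vanishes for long ones. For example, $(01)^{2n}$ and $(0011)^n$ become close in $D$, but both stay far from $0^{2n}1^{2n}$.

Let $\Omega$ be the closure of the set of triples $\Theta(w)=(w_n,\mu_w,\operatorname{Var}(w)/n)$ in $\mathcal X\times\mathscr P([0,1]\times\mathcal X)\times\mathbb R$. It is the completion of $(\mathcal X^+,D)$.

**Theorem 1.** *The space $\Omega$ is compact. Every $\gamma_L$ extends to a continuous map $\Omega\to\mathcal H^L$, and these maps jointly separate the points of $\Omega$.*

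The proof is in Appendix B. Its main observation is that $\ell$ successive prefix averages weight relative position $s$ by $(\log\frac1s)^{\ell-1}/(\ell-1)!$. These weights span a dense subspace of $L^1(0,1)$, so depth can replace a positional encoding.

## 4 Transformers and Their Relation to the Prefix Mover's Distance

Each level of the hierarchy describes one depth exactly.

**Theorem 2.** *Let $\mathcal W\subseteq\mathcal X^+$, $F:\mathcal W\to\mathbb R$ and $L\ge0$. The following are equivalent.*

1. *$F$ is a uniform limit of transformers of depth $L$.*
2. *$F$ is a uniform limit of averaging networks of depth $L$.*
3. *$F$ is uniformly continuous for $d_L$.*

*In (1), one head per layer with $Q=K=0$ suffices.*

The proof, in Appendix C, adapts the Stone–Weierstrass argument of Böker et al. (2023) and Rauchwerger et al. (2025).

For text of bounded length, the hierarchy stops at level two. If every sequence starts with a unique marker $\#$, then $M_1(w_{\le j})$ gives mass $1/j$ to $\#$. Hence $M_2(w)$ determines $w$, and two layers are universal on any finite set of such sequences. However, the signal $1/j$ fades as $j$ grows. We will see that no fixed number of layers compensates for this.

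## 5 Theoretical Applications

**Universal Approximation.** Theorems 1 and 2 answer the first question.

**Theorem 3 (Universal Approximation).** *Let $\mathcal W\subseteq\mathcal X^+$. A function $F:\mathcal W\to\mathbb R$ is a uniform limit of transformers if and only if it is uniformly continuous for $D$.*

One may take $\mathcal W=\mathcal X^+$. Any bounded absolute positional encoding is covered by letting $\mathcal W$ be the set of encoded sequences.

For text, the condition has an algorithmic meaning. Let $\mathcal V$ be a finite vocabulary, $\#\notin\mathcal V$ and $\mathcal W=\{\#v:v\in\mathcal V^+\}$. A *$k$-sample* of $v$ lists, in order, the tokens at $k$ independent uniform positions. Call $F$ *estimable* if for every $\varepsilon\in(0,\frac12)$ there are $k$, $n_0$ and a function $E$ with the following property. Whenever $|v|=n\ge n_0$, a $k$-sample $u$ satisfies $|E(u,v_n)-F(\#v)|\le\varepsilon$ with probability at least $1-\varepsilon$.

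**Corollary 1.** *A function on $\{\#v:v\in\mathcal V^+\}$ is a uniform limit of transformers if and only if it is estimable.*

Both statements are proved in Appendix C.

**Depth Separation.** For a binary string of length $n$, consider the linearly weighted average

$$
F_{\rm lin}(w)=\frac{2}{n(n+1)}\sum_{j=1}^n j\,w_j .
$$

**Theorem 4 (No Finite Depth Is Universal).** *For every $L\ge1$, some transformer of depth $L$ approximates $F_{\rm lin}$ on $\{0,1\}^+$ within $2^{1-L}$. On the other hand, there is $c_L>0$ such that every averaging network $N$ of depth $L$, with any equidistributed positional encoding, satisfies*

$$
\liminf_{n\to\infty}\ \max_{w\in\{0,1\}^n}|N(w)-F_{\rm lin}(w)|\ge c_L .
$$

The constant $c_L$ does not depend on the width, the weights or the encoding. The same construction separates all consecutive depths.

**Theorem 5 (Strict Depth Hierarchy).** *For every $L\ge0$ there is a transformer $f:\{0,1\}^+\to[0,1]$ of depth $L+1$, without positional encoding, such that every averaging network $N$ of depth $L$, with any equidistributed positional encoding, satisfies*

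$$
\liminf_{n\to\infty}\ \max_{w\in\{0,1\}^n}|N(w)-f(w)|\ge\tfrac12 .
$$

The bound is optimal, since the constant $\frac12$ attains it.

The proofs are in Appendices D and E, and rest on the following idea. A *loop* is a block of text that multiplies the length by a given ratio and returns the state of order $L$ to its starting value. When loops are concatenated, level $L+1$ sees only the fraction of the text occupied by each kind of loop. We show that intervals of any prescribed ratios can be tiled by shorter blocks with exactly the same fractions, but in different arrangements. This turns loops of order $L$ into loops of order $L+1$. The fractions must agree exactly, because unrestricted weights can amplify any fixed discrepancy.

## 6 Discussion

Uniformly over lengths, causal transformers approximate exactly the continuous functions on $\Omega$, and they need all depths to do so. The need for depth comes from the mask and unbounded length together. One layer suffices without the mask, and two suffice for marked text of bounded length.

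Our results concern one forward pass of a continuous network with bounded features. They do not cover logits that grow with the length, unbounded positional encodings or biases, sliding windows, unstabilized normalization, or chain of thought. The lower bounds concern approximation and classification with a margin, and say nothing about the sign of an output that tends to zero. They are also asymptotic. Our constants $c_L$ are very small, and the strings witnessing Theorem 5 may be very long. The true decay of the optimal error in Theorem 4 remains open.

## Appendix A. Additional Related Work

Nested transport distances for graph networks appear in Chen et al. (2022) and Chuang and Jegelka (2022). Wittig et al. (2026) use compact spaces of this kind, including one for mean aggregation, to study size generalization. Joint measures of position and token were used for masked attention by Castin et al. (2024). Over a finite vocabulary, our limit layouts are the word limits of Hàn et al. (2021), who also relate their convergence to sampled subsequences.

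The binomial formula in Lemma 2 is the classical representation of iterated Cesàro averages as Hausdorff means (Hardy, 1949, Chapter XI). The quadruples in Lemma 3 perturb Prouhet's identity $0+3=1+2$. The passage from Theorem 4 to Theorem 5 follows the standard argument that color refinement, once stable, stays stable.

## Appendix B. The Compactness of the Space of Sequences

### B.1 States of Limit Layouts

A *limit layout* is a measure $\mu\in\mathscr P([0,1]\times\mathcal X)$ whose first marginal is Lebesgue measure. These measures form a closed set. For $t\in(0,1]$, define $S_L(\mu,t)=(M_1(\mu,t),\dots,M_L(\mu,t))$ recursively by

$$
M_{\ell+1}(\mu,t)=\frac1t\int_{(0,t]\times\mathcal X}\delta_{(x,S_\ell(\mu,s))}\,d\mu(s,x). \tag{1}
$$

The map $t\mapsto S_L(\mu,t)$ is continuous on $(0,1]$, because the first marginal has no atoms.

**Lemma 1.** *If $n_k=|w^k|\to\infty$ and $\mu_{w^k}\to\mu$, then $S_L(w^k_{\le\lceil tn_k\rceil})\to S_L(\mu,t)$ for all $L$ and all $t\in(0,1]$.*

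*Proof.* There is nothing to prove for $L=0$. Assume the claim for $L$. Put $\sigma_k(s)=S_L(w^k_{\le\lceil sn_k\rceil})$ and $t_k=\lceil tn_k\rceil/n_k$. For $\chi\in C(\mathcal H^L)$,

$$
\int\chi\,dM_{L+1}(w^k_{\le\lceil tn_k\rceil})=\frac1{t_k}\int_{0<s\le t_k}\chi(x,\sigma_k(s))\,d\mu_{w^k}(s,x).
$$

Replacing $t_k$ by $t$ changes this by $o(1)$. Replacing $\sigma_k(s)$ by $S_L(\mu,s)$ then changes it by at most

$$
\frac1t\int_0^1\sup_x\big|\chi(x,\sigma_k(s))-\chi(x,S_L(\mu,s))\big|\,ds,
$$

which tends to zero by dominated convergence. The resulting integrand $\mathbf 1_{0<s\le t}\,\chi(x,S_L(\mu,s))$ is bounded, and is continuous outside the $\mu$-null set $\{0,t\}\times\mathcal X$. The expression therefore converges to $\int\chi\,dM_{L+1}(\mu,t)$. ∎

### B.2 Iterated Averages

For $\psi\in C(\mathcal X)$, define $A_\ell\psi\in C(\mathcal H^\ell)$ by $A_0\psi=\psi$ and $A_{\ell+1}\psi(\alpha,M)=\int A_\ell\psi\,dM$. Let

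$$
k_\ell(s)=\frac{(\log\frac1s)^{\ell-1}}{(\ell-1)!},\qquad b_{n,j}(s)=\binom{n-1}{j-1}s^{j-1}(1-s)^{n-j}.
$$

For $|w|=n$, let $\beta_w$ be the limit layout $\sum_j b_{n,j}(s)\,ds\otimes\delta_{w_j}$.

**Lemma 2.** *For $\ell\ge1$ and $a\in\mathcal X$,*

$$
A_\ell\psi\big(a,S_\ell(\mu,1)\big)=\int k_\ell(s)\psi(x)\,d\mu,\qquad A_\ell\psi(\gamma_\ell(w))=\int k_\ell(s)\psi(x)\,d\beta_w .
$$

*These numbers, over all $\ell$ and $\psi$, determine $\mu$ and $\beta_w$, respectively.*

*Proof.* Let $U_1,U_2,\dots$ be independent and uniform in $(0,1)$. The product $U_1\cdots U_\ell$ has density $k_\ell$. In (1), each average replaces the time $t$ by $tU_i$. This gives the first formula.

In a finite sequence, each average replaces a position $J$ by a uniform position $J'\le J$. Equivalently, $J'-1$ is binomial with parameters $J-1$ and $U_i$. Binomial thinnings compose, so after $\ell$ averages the position minus one is binomial with parameters $n-1$ and $U_1\cdots U_\ell$. This gives the second formula.

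By completeness of the Laguerre polynomials, the $k_\ell$ span a dense subspace of $L^2(0,1)$, hence of $L^1(0,1)$. Since the first marginal is Lebesgue measure, the given numbers determine the integrals of all products $\chi(s)\psi(x)$ of continuous functions. These integrals determine the measure. ∎

### B.3 Proof of Theorem 1

The third coordinate of $\Theta$ is bounded, so $\Omega$ is a closed subset of a compact space.

*Extension.* Both $\Theta$ and $\gamma_L$ are continuous on each $\mathcal X^n$. A point of $\Omega$ with positive third coordinate is a limit of sequences of bounded length, so it equals $\Theta(w)$ for a nonconstant $w$. This $w$ is unique: $\mu_w$ determines $\operatorname{Var}(w)$, the third coordinate then determines $n$, and $\mu_w$ and $n$ determine $w$. We call such points *finite* and assign them the value $\gamma_L(w)$.

Every other point has the form $(a,\mu,0)$, and we assign it $(a,S_L(\mu,1))$. This agrees with Definition 1 on constant sequences $a^n$. Indeed, neither $\Theta(a^n)$ nor $\gamma_L(a^n)$ depends on $n$, and Lemma 1 applies as $n\to\infty$.

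*Continuity.* Suppose $\Theta(w^k)\to\omega$. Every subsequence has a further subsequence that either converges in some $\mathcal X^n$ or has lengths tending to infinity. Along it, $\gamma_L(w^k)\to\gamma_L(\omega)$, by continuity on $\mathcal X^n$ or by Lemma 1. So the whole sequence converges to $\gamma_L(\omega)$. As $\Theta(\mathcal X^+)$ is dense, a diagonal argument gives continuity on $\Omega$.

*Separation.* Two distinct points of the form $(a,\mu,0)$ are separated by $\gamma_0$ or by Lemma 2.

To separate such a point from a finite one, consider the marginal of $M_2$ on $\mathscr P(\mathcal X)$. For $(a,\mu,0)$, its support is the closure of the continuous curve $t\mapsto M_1(\mu,t)$, and is connected. For a nonconstant $w$, its support is finite and contains the distinct points $\delta_{w_1}$ and $M_1(w)$.

Finally, let $w$ be nonconstant. By Lemma 2, the values $\gamma_L(w)$ determine the measure-valued polynomial $\sum_jb_{n,j}(s)\delta_{w_j}$. If $w_1=\dots=w_m\ne w_{m+1}$, this polynomial equals

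$$
\delta_{w_1}+\binom{n-1}{m}s^m(\delta_{w_{m+1}}-\delta_{w_1})+O(s^{m+1}).
$$

It therefore determines $m\ge1$ and $\binom{n-1}{m}$, and hence $n$. The polynomials $b_{n,j}$ are linearly independent, so it determines $w$. ∎

## Appendix C. Universality and Fine-Grained Expressivity of Transformers

### C.1 Proof of Theorem 2

Clearly (1) implies (2).

Given an averaging network, define continuous maps on $\mathcal H^\ell$ by $\hat h^0=\varphi_0$ and

$$
\hat h^\ell(\alpha,M)=\varphi_\ell\Big(\hat h^{\ell-1}(\alpha),\int\kappa_\ell\big(\hat h^{\ell-1}(\alpha),\hat h^{\ell-1}(\alpha')\big)\,dM(\alpha')\Big).
$$

By induction, $h_i^\ell=\hat h^\ell(\gamma_\ell(w_{\le i}))$. Since $\mathcal H^L$ is compact, the output is uniformly continuous for $d_L$. Uniform limits preserve this property, so (2) implies (3).

For the remaining implication, let $\mathcal N_L\subseteq C(\mathcal H^L)$ consist of the scalar maps $\hat h^L$ of transformers with one head per layer and $Q=K=0$. For these,

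$$
\hat h^\ell(\alpha,M)=\varphi_\ell\Big(\hat h^{\ell-1}(\alpha)+V\int\hat h^{\ell-1}\,dM\Big).
$$

Two such networks can run side by side, and any MLP can be appended to the last layer. By the universal approximation theorem for MLPs, the closure of $\mathcal N_L$ is an algebra containing the constants. By Stone–Weierstrass, $\mathcal N_L$ is dense as soon as it separates points.

Separation is clear for $L=0$. Suppose $\mathcal N_L$ is dense, and let $(\alpha,M)\ne(\alpha',M')$ in $\mathcal H^{L+1}$. Some $f\in\mathcal N_L$ satisfies $(f(\alpha),\int f\,dM)\ne(f(\alpha'),\int f\,dM')$. A further layer with input $(f,0)$ and $V(y,y')=(0,y)$ computes this pair. So $\mathcal N_{L+1}$ separates points.

If $F$ satisfies (3), it factors through $\gamma_L$ and extends continuously to the closure of $\gamma_L(\mathcal W)$. By Tietze's theorem it extends to $\mathcal H^L$. Density of $\mathcal N_L$ gives (1). ∎

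### C.2 Proof of Theorem 3

By Theorem 1 and Appendix C.1, every transformer extends continuously to the compact space $\Omega$. Hence uniform limits of transformers are uniformly continuous for $D$.

Conversely, a uniformly continuous $F$ extends to the closure of $\Theta(\mathcal W)$, and then to $\Omega$. The functions $f\circ\gamma_L$, with $L\ge0$ and $f\in C(\mathcal H^L)$, form an algebra containing the constants. This algebra separates points by Theorem 1, so it is dense in $C(\Omega)$. Each of its members is a uniform limit of transformers by Theorem 2. ∎

### C.3 Proof of Corollary 1

A $k$-sample $u$ of $v$ is obtained by drawing $k$ points from $\mu_v$ and sorting them by time. As $k\to\infty$, their empirical measure approaches $\mu_v$ in probability. This is uniform in $v$, as one sees by partitioning $[0,1]\times\mathcal V$ into finitely many small cells. The sorted times $t_{(i)}$ also satisfy $\max_i|t_{(i)}-i/k|\to0$ in probability. Hence $\mathbf{OT}(\mu_u,\mu_v)\to0$ in probability, uniformly in $v$. Moreover,

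$$
D(\#uv_n,\#v)\le\mathbf{OT}(\mu_u,\mu_v)+O(1/k+1/n).
$$

So a uniformly continuous $F$ is estimable, with $E(u,a)=F(\#ua)$.

Conversely, let $F$ be estimable. Since $\mathcal W$ is totally bounded, uniform continuity follows if $F$ maps Cauchy sequences to Cauchy sequences. Let $(\#v^m)_m$ be Cauchy. If its lengths do not tend to infinity, some string recurs infinitely often. The limit is then a finite point, so the lengths are bounded and the sequence is eventually constant.

Otherwise, the last token is eventually constant and $\mu_{v^m}$ converges to a limit layout $\mu$. Ties in time are $\mu^{\otimes k}$-null, so the laws of the $k$-samples converge on the finite set $\mathcal V^k$. As $2\varepsilon<1$, for all large $m,m'$ some sample gives an $\varepsilon$-accurate estimate for both $v^m$ and $v^{m'}$. Thus $|F(\#v^m)-F(\#v^{m'})|\le2\varepsilon$. Theorem 3 completes the proof. ∎

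## Appendix D. A Tiling Lemma

A *palette* is a finite set $J$ of colors, each with a ratio $a_j>1$. Different colors may have the same ratio. A *tile* of color $j$ is an interval $(t,a_jt]$. A *tiling* $T$ of an interval is a partition into finitely many colored tiles. Define $\mathbf g(T),\mathbf q(T)\in\mathbb R^J$ by

$$
\mathbf g(T)_j=\sum_{\text{tiles }(t,a_jt]\text{ of color }j}(a_j-1)t,\qquad \mathbf q(T)_j=\sum_{\text{tiles }(t,a_jt]\text{ of color }j}t^2 .
$$

So $\mathbf g(T)$ lists the length covered by each color. Dilating a tiling by $t$ gives a tiling with the same palette and multiplies $\mathbf g$ by $t$. We write $\mathbf e_j$ for the unit vectors.

**Lemma 3.** *For any $r_1,\dots,r_k>1$ there are a palette and tilings $T_i$ of $(1,r_i]$ such that*

- *(a) the vector $\mathbf g(T_i)/(r_i-1)$ does not depend on $i$;*
- *(b) the vectors $\mathbf q(T_1),\dots,\mathbf q(T_k)$ are linearly independent.*

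*Proof.* We reserve some subintervals, called frames, and tile the rest with nearly equal proportions. Holes at adjustable places in the frames then remove the error exactly.

*Step 1: frames.* Choose $c>0$ so large that each open interval $\big(c(r_i-1)/r_i,\ c(r_i-1)\big)$ contains an integer $m_i$. Then $c(r_i-1)/m_i\in(1,r_i)$, so there are distinct points $t_{i,1},\dots,t_{i,m_i}\in(1,r_i)$ with

$$
\sum_l t_{i,l}=c(r_i-1). \tag{2}
$$

Choose $\rho>1$ so close to $1$ that, for each $i$, the intervals $[t_{i,l},\rho t_{i,l}]$ are disjoint and lie in $(1,r_i)$. The intervals $(t_{i,l},\rho t_{i,l}]$ are the *frames*. The rest of $(1,r_i]$ consists of $m_i+1$ *gaps*. By (2), their total length is $b(r_i-1)$, where $b=1-c(\rho-1)$. Let $P=1+\sum_i(m_i+1)$.

*Step 2: gaps.* Let $\delta>0$ be small. Fill each gap from the left with tiles of color $1$ and ratio $1+\delta$, until the remainder has ratio in $(1,1+\delta]$. Make each remainder a tile with a color of its own. This uses $P$ *small* colors $1,\dots,P$, all of ratio at most $1+\delta$.

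Add a color $0$, whose ratio is fixed in Step 3. The length vector of the gaps in $(1,r_i]$, divided by $r_i-1$, differs from $b\,\mathbf e_1$ by a vector of size $O(\delta)$ whose entries sum to zero. It can therefore be written as

$$
b\,\mathbf e_1+\sum_{j=1}^P\varepsilon_{i,j}(\mathbf e_j-\mathbf e_0),\qquad \varepsilon_{i,j}=O(\delta). \tag{3}
$$

*Step 3: holes.* Every frame will be a dilate of one template on $(1,\rho]$. Set

$$
B=k(2P+1),\qquad \eta=\frac{\rho-1}{4B+1},\qquad z=1+\frac{\eta}{2\rho}.
$$

None of these depends on $\delta$. The template has $B$ quadruples of *holes* $(x,zx]$. For $0\le\alpha<B$, the holes of quadruple $\alpha$ have left endpoints

$$
x_\alpha,\quad x_\alpha+\eta,\quad x_\alpha+2\eta,\quad x_\alpha+3\eta+\tau_\alpha,\qquad\text{where }x_\alpha=1+(4\alpha+1)\eta .
$$

The shifts $\tau_\alpha\in[-\eta/4,\eta/4]$ are chosen below. Each hole has length at most $\eta/2$, so the holes are separated from each other and from the ends of the template. Each of the $4B+1$ remaining intervals of the template is one tile with a new color. These colors are shared by all frames of all the tilings.

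Give color $0$ the ratio $z$, and let $Z$ be the tiling of $(1,z]$ by one tile of that color. Each quadruple $\alpha$ will have an *owner* in $\{1,\dots,k\}$ and a *pattern* $R_\alpha$, which is a tiling of $(1,z]$. In the frames of the owner's tiling, fill the two outer holes with dilates of $R_\alpha$ and the two inner holes with dilates of $Z$. In the other tilings, do the opposite.

The sum of the outer left endpoints exceeds that of the inner ones by $\tau_\alpha$. Hence the template, as filled for $T_i$, has length vector

$$
\mathbf G+\sum_{\alpha\text{ owned by }i}\tau_\alpha\big(\mathbf g(R_\alpha)-\mathbf g(Z)\big),
$$

where $\mathbf G$ depends on the shifts but not on $i$. By (2) and (3),

$$
\frac{\mathbf g(T_i)}{r_i-1}=c\,\mathbf G+b\,\mathbf e_1+\sum_{j=1}^P\varepsilon_{i,j}(\mathbf e_j-\mathbf e_0)+c\sum_{\alpha\text{ owned by }i}\tau_\alpha\big(\mathbf g(R_\alpha)-\mathbf g(Z)\big). \tag{4}
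$$

*Step 4: cancellation.* For a small color $j$, let $y_j$ be the largest integer power of $a_j$ not exceeding $\sqrt z$. Then $y_j\to\sqrt z>1$ as $\delta\to0$. Add a color $j'$ of ratio $z/y_j$. Let $X_j$ tile $(1,z]$ by tiles of color $j$ followed by one tile of color $j'$. Let $Y_j$ use the opposite order. Then

$$
\mathbf g(X_j)=(y_j-1)\mathbf e_j+(z-y_j)\mathbf e_{j'},\qquad \mathbf g(Y_j)=\Big(z-\frac z{y_j}\Big)\mathbf e_j+\Big(\frac z{y_j}-1\Big)\mathbf e_{j'}.
$$

Since $\mathbf g(Z)=(z-1)\mathbf e_0$, we obtain

$$
y_j\big(\mathbf g(Y_j)-\mathbf g(Z)\big)-\big(\mathbf g(X_j)-\mathbf g(Z)\big)=(z-1)(y_j-1)(\mathbf e_j-\mathbf e_0). \tag{5}
$$

For each pair $(i,j)$, put

$$
\theta_{i,j}=\frac{\varepsilon_{i,j}}{c(z-1)(y_j-1)}
$$

and give $i$ two quadruples. One has pattern $X_j$ and shift $\theta_{i,j}$. The other has pattern $Y_j$ and shift $-y_j\theta_{i,j}$. These shifts are $O(\delta)$, so they are admissible for small $\delta$. By (5), the two quadruples cancel the term $\varepsilon_{i,j}(\mathbf e_j-\mathbf e_0)$ in (4). The remaining $k$ quadruples get shift zero. This proves (a).

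*Step 5: independence.* Give each $i$ one of the remaining quadruples, say $\alpha$. Its pattern is a single tile of a new color $u_i$ with ratio $z$. Let $I_i=(x_\alpha+\eta)^2+(x_\alpha+2\eta)^2$, and note that $x_\alpha^2+(x_\alpha+3\eta)^2=I_i+4\eta^2$. Let $v$ be the color of the first tile of the template, whose left endpoint is $1$. For every $i'$,

$$
\mathbf q(T_{i'})_{u_i}-I_i\,\mathbf q(T_{i'})_v=4\eta^2\,\mathbf 1_{i'=i}\sum_l t_{i',l}^2 .
$$

So for each $i$ some linear functional is nonzero on $\mathbf q(T_i)$ and vanishes on the other vectors. This proves (b). ∎

## Appendix E. Depth Separation for Transformers

Throughout this appendix, $\mathcal X=\{0,1\}$.

### E.1 Loops

A *block* of ratio $r>1$ is a step function $\xi:(1,r]\to\{0,1\}$. Put $\Phi(\xi)=\int_1^r t\,\xi(t)\,dt$. Let $\sigma=(M_1,\dots,M_L)$ be any state of order $L$, meaning that $M_{\ell+1}\in\mathscr P(\mathcal H^\ell)$ for each $\ell<L$. The *run* of $\xi$ from $\sigma$ is the curve $\sigma(t)=(M_1(t),\dots,M_L(t))$, $1\le t\le r$, defined recursively by

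$$
t\,M_{\ell+1}(t)=M_{\ell+1}+\int_1^t\delta_{(\xi(s),M_1(s),\dots,M_\ell(s))}\,ds. \tag{6}
$$

We call $\xi$ a *loop at $\sigma$* if $\sigma(r)=\sigma$.

Runs are invariant under dilation. Subtracting (6) at time $t_0$ from (6) at time $t_0t$ and dividing by $t_0$ shows that $t\mapsto\sigma(t_0t)$ is the run of $\xi(t_0\,\cdot)$ from $\sigma(t_0)$.

**Proposition 1.** *Let $L\ge0$, $r_1,\dots,r_k>1$ and $0\ne\lambda\in\mathbb R^k$. There are a state $\sigma$ of order $L$ and loops $\xi_1,\dots,\xi_k$ at $\sigma$, of ratios $r_1,\dots,r_k$, such that $\sum_i\lambda_i\Phi(\xi_i)\ne0$.*

*Proof.* We use induction on $L$, for all $k$, $r_i$ and $\lambda$ at once.

*Induction Base.* For $L=0$ every block is a loop. Take $\xi_i\equiv1$ for one index with $\lambda_i\ne0$, and $\xi_i\equiv0$ for the others.

*Induction Step.* Take the palette and tilings of Lemma 3. Let $\pi=\mathbf g(T_i)/(r_i-1)$ be the common probability vector. By part (b), $\lambda'=\sum_i\lambda_i\mathbf q(T_i)$ is nonzero. Apply the induction hypothesis to the ratios $(a_j)_{j\in J}$ and to $\lambda'$. It gives loops $\zeta_j$ at a state $\sigma$ of order $L$ with $\sum_j\lambda'_j\Phi(\zeta_j)\ne0$. Let $\sigma_j(\cdot)$ be their runs, and set

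$$
O_j=\frac1{a_j-1}\int_1^{a_j}\delta_{(\zeta_j(s),\sigma_j(s))}\,ds\in\mathscr P(\mathcal H^L),\qquad M_{L+1}=\sum_j\pi_jO_j .
$$

Define $\xi_i(s)=\zeta_j(s/t)$ on each tile $(t,a_jt]$ of $T_i$ of color $j$. By dilation invariance, the run of $\xi_i$ from $\sigma$ equals $\sigma_j(s/t)$ on this tile and returns to $\sigma$ at its end. In (6) with $\ell=L$, the tile therefore contributes its length times $O_j$. Running $\xi_i$ from $(\sigma,M_{L+1})$ gives

$$
r_iM_{L+1}(r_i)=M_{L+1}+\sum_j\mathbf g(T_i)_jO_j=M_{L+1}+(r_i-1)M_{L+1}.
$$

So every $\xi_i$ is a loop at $(\sigma,M_{L+1})$.

Finally, the tile $(t,a_jt]$ contributes $t^2\Phi(\zeta_j)$ to $\Phi(\xi_i)$. Hence $\sum_i\lambda_i\Phi(\xi_i)=\sum_j\lambda'_j\Phi(\zeta_j)\ne0$. ∎

### E.2 Indistinguishable Strings

Call $u:(0,1]\to\{0,1\}$ *piecewise constant* if it is a step function on $[\epsilon,1]$ for every $\epsilon>0$. We identify it with the limit layout $ds\otimes\delta_{u(s)}$. A change of variables in (1) gives

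$$
S_\ell(u(t_0\,\cdot),t)=S_\ell(u,t_0t)\qquad\text{for }t_0,t\in(0,1]. \tag{7}
$$

**Lemma 4.** *For every $L$ there are piecewise constant $x,x'$, invariant under $t\mapsto t/2$, such that $S_L(x,1)=S_L(x',1)$ and $\int_0^1t\,x(t)\,dt\ne\int_0^1t\,x'(t)\,dt$.*

*Proof.* Proposition 1, with $r_1=r_2=2$ and $\lambda=(1,-1)$, gives loops $\xi,\xi'$ at a state $\sigma=(M_1,\dots,M_L)$ with $\Phi(\xi)\ne\Phi(\xi')$. Set $x(t)=\xi(2^mt)$ on $(2^{-m},2^{1-m}]$ for $m\ge1$, and define $x'$ likewise. Then $\int_0^1t\,x(t)\,dt=\Phi(\xi)/3$, and similarly for $x'$, so the two integrals differ.

We show by induction on $\ell\le L$ that $S_\ell(x,1)=(M_1,\dots,M_\ell)$. Assume this for some $\ell<L$. By (7), the same state occurs at every time $2^{-m}$. On $(2^{-m},2^{1-m}]$, the state of order $\ell$ therefore follows the dilated run of $\xi$. Let $O$ be the integral in (6) taken over $(1,2]$. Then (1) gives $M_{\ell+1}(x,1)=\sum_{m\ge1}2^{-m}O=O$. The loop condition reads $2M_{\ell+1}=M_{\ell+1}+O$, so $O=M_{\ell+1}$. The same argument applies to $x'$. ∎

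For piecewise constant $u$, define the binary string

$$
u^{(n)}=\big(u(\tfrac1n),\dots,u(\tfrac{n-1}n),\,0\big).
$$

Its layout converges to $u$ as $n\to\infty$.

**Lemma 5.** *Let $u,u'$ be piecewise constant with $S_L(u,1)=S_L(u',1)$. Every averaging network $N$ of depth $L$ with an equidistributed positional encoding satisfies $N(u^{(n)})-N(u'^{(n)})\to0$.*

*Proof.* Let $\nu$ be the limiting law of the encoding. For $0<s<t\le1$, we have $\frac1n\sum_{sn<j\le tn}\delta_{p_j}\to(t-s)\nu$. Applying this on subintervals where $u$ is constant shows that the layouts of the encoded strings $(u^{(n)}_j,p_j)_{j\le n}$ converge to $\tilde u=ds\otimes\delta_{u(s)}\otimes\nu$.

There are continuous maps $E_\ell$, independent of $u$ and $t$, with $S_\ell(\tilde u,t)=E_\ell(S_\ell(u,t))$. This follows by induction: by (1), $M_{\ell+1}(\tilde u,t)$ is the image of $M_{\ell+1}(u,t)\otimes\nu$ under $((a,\sigma),p)\mapsto((a,p),E_\ell(\sigma))$. Hence $S_L(\tilde u,1)=S_L(\tilde u',1)$.

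By Lemma 1, the states of order $L$ of the two encoded strings have the same limit. Both strings end in $(0,p_n)$, so their distance $d_L$ tends to zero. By Theorem 2, $N$ is uniformly continuous for $d_L$. ∎

### E.3 Proof of Theorem 4

*Lower bound.* Take $x,x'$ from Lemma 4, and let $c_L=\big|\int_0^1t\,(x(t)-x'(t))\,dt\big|>0$. Then $|F_{\rm lin}(x^{(n)})-F_{\rm lin}(x'^{(n)})|\to2c_L$. By Lemma 5, the error of $N$ on one of these two strings is at least $c_L-o(1)$.

*Upper bound.* Let $\psi$ be the identity on $\{0,1\}$. Since $\int_0^1s\,b_{n,j}(s)\,ds=j/(n(n+1))$, we have $F_{\rm lin}(w)=\int2s\,\psi\,d\beta_w$. Let $\Lambda_m$ be the Laguerre polynomials. The functions $\Lambda_m(\log\frac1s)$ are orthonormal in $L^2(0,1)$, and their generating function gives

$$
2s=\sum_{m\ge0}2^{-m}\Lambda_m\big(\log\tfrac1s\big).
$$

Keeping the terms with $m<L$ leaves an $L^1$ error of at most $(\sum_{m\ge L}4^{-m})^{1/2}\le2^{1-L}$. The truncated sum is a linear combination of $k_1,\dots,k_L$. By Lemma 2, the same combination of $A_1\psi,\dots,A_L\psi$ is within $2^{1-L}$ of $F_{\rm lin}$. A transformer of depth $L$ computes it by storing one further prefix average in each layer. ∎

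### E.4 Proof of Theorem 5

Take $x,x'$ from Lemma 4. By (7), all their states occur on the compact set $\mathcal K=\{x,x'\}\times[\frac12,1]$, on which every $S_\ell$ is continuous. Call $\ell$ *stable* if $S_\ell$ determines $S_{\ell+1}$ on $\mathcal K$.

If $\ell$ is stable, then $S_{\ell+1}=\Psi\circ S_\ell$ on $\mathcal K$, and $\Psi$ is continuous by compactness. By (1), $M_{\ell+2}$ is then the image of $M_{\ell+1}$ under $(a,\sigma)\mapsto(a,\Psi(\sigma))$. So $\ell+1$ is stable too.

If $L$ were stable, we would thus have $S_\ell(x,1)=S_\ell(x',1)$ for all $\ell$. Lemma 2 would give $x=x'$ almost everywhere, contrary to Lemma 4. Hence two points $(y,t),(y',t')\in\mathcal K$ have the same $S_L$ and different $S_{L+1}$. By (7), the piecewise constant functions $u=y(t\,\cdot)$ and $u'=y'(t'\,\cdot)$ satisfy

$$
S_L(u,1)=S_L(u',1),\qquad S_{L+1}(u,1)\ne S_{L+1}(u',1).
$$

By Appendix C.1, some function in $\mathcal N_{L+1}$ is negative at $(0,S_{L+1}(u,1))$ and exceeds $1$ at $(0,S_{L+1}(u',1))$. Clip its output to $[0,1]$ in the last MLP, and call the resulting transformer $f$. By Lemma 1, $f(u^{(n)})=0$ and $f(u'^{(n)})=1$ for all large $n$. By Lemma 5, $N(u^{(n)})-N(u'^{(n)})\to0$. So the error of $N$ on one of these two strings is at least $\frac12-o(1)$. ∎
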